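# On the Attainable Accuracy of Schur Complement Methods in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point codes for semidefinite programming usually obtain their search directions from a Schur complement matrix formed with unit roundoff $u$. We determine the power of $u$ that this approach can attain. Consider normalized problems that have a primal-dual solution and satisfy a Hölder error bound with exponent $\gamma\in[0,1/2]$. A regularized Nesterov–Todd method using Cholesky factorization reaches backward error $u^{1/(2-2\gamma)}$, up to factors polynomial in the dimensions, the error-bound constant, and $\log(1/u)$. In the worst case this exponent cannot be improved by any method that sees the $m$ constraints only through a total of $m-6$ rounded Schur complement matrices and exact matrix-vector products. This holds even if the rounding errors are random and all other computation is exact. When no error bound is assumed, the best exponent for such methods is thus $1/2$, while QR factorization gives exponent $1$. We also give small fixed problems on which feasible wide-neighborhood Nesterov–Todd methods stagnate when the diagonal of the Schur complement is rounded upward.

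**Key words.** semidefinite programming, Nesterov–Todd direction, Schur complement, rounding error, singularity degree, lower bound.

**AMS subject classifications.** 90C22, 90C51, 65G50

## 1. Introduction

We are concerned with the accuracy that interior-point methods can reach on the pair

$$
\begin{array}{ll}
(SDP)& \min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\\[2pt]
(SDD)& \max\{b^Ty:\ \mathcal A^Ty+S=C,\ S\succeq0\}.
\end{array}
$$

Here $\mathcal AX=(A_i\bullet X)_{i=1}^m$, and all matrices are symmetric of order $n$, with a prescribed block-diagonal structure.

Todd, Toh, and Tütüncü [16] described two ways to compute the Nesterov–Todd (NT) direction. With $W$ the NT scaling matrix, one can form the Schur complement $\mathcal A(W\otimes_sW)\mathcal A^T=\mathcal B\mathcal B^T$ and take its Cholesky factorization, or one can take a QR factorization of $\mathcal B^T$. The first way squares the condition number. The authors noted that it might therefore be limited to accuracy $\sqrt u$, and that QR might be far better on some problems. Yet in their experiments both ways went well beyond $\sqrt u$ and behaved almost identically. This leaves open what the limit really is, and on which problems it is felt.

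Several parts of the question have been studied. Alizadeh, Haeberly, and Overton [1] analyzed the conditioning of the Schur complement under nondegeneracy and strict complementarity. Gu [4] gave a rounding error analysis of their method and related ones. Wright [17] explained the success of Cholesky factorization on degenerate linear programs, and Sturm [15] showed how to avoid cancellation in storing the iterates. Cucker, Peña, and Roshchina [3] bounded the precision needed to decide second-order conic feasibility in terms of a condition number. Recent computations on the loss of accuracy appear in [6, 10]. We know of no earlier lower bound that covers Schur complement methods as a class.

The answer is governed by the exponent

$$\theta(\gamma):=\frac1{2-2\gamma},\qquad 0\le\gamma\le\tfrac12 .$$

Suppose that the problem is normalized and has a solution, and that a backward error $\beta$ implies a forward error $O(\beta^\gamma)$. We show that a regularized NT method based on the Schur complement reaches backward error about $u^{\theta(\gamma)}$. It does not need to know $\gamma$, and it requires neither strict feasibility nor linear independence of the $A_i$. Sturm's error bound [14] then gives Table 1. The last row is consistent with the experiments of [16], which used random data.

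| Normalized problem with a solution | Cholesky | QR |
|---|---|---|
| No further assumption | $u^{1/2}$ | $u$ |
| Singularity degree at most $d$, $d\ge1$ | $u^{2^{d-1}/(2^d-1)}$ | $u$ |
| Strictly complementary | $u$ | $u$ |

TABLE 1. *Backward errors guaranteed in Section 3. Factors polynomial in $m$, $n$, and $\log(1/u)$ are omitted. The last two Cholesky entries also omit a constant that depends on the problem.*

Our main result is that $\theta(\gamma)$ is optimal. The lower bound allows any search direction, regularization, pivoting rule, or iterative refinement, provided that the total number of Schur complements and products with $\mathcal A$ or $\mathcal A^T$ is at most $m-6$. Some such restriction is necessary, since $m$ products reveal all of $\mathcal A$. The reason for the bound is that part of the constraints can be given size about $\sqrt u$. Its square is then lost in rounding, and a whole Schur complement says no more about it than one matrix-vector product does.

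These results concern exponents, and we have not tried to make the polynomial factors small. The hard problems depend on $u$. For fixed problems we prove a lower bound only for a narrower class of NT methods, and we do not claim that the second row of Table 1 is sharp for each $d$.

The algorithm is built from known ideas. Its outer iteration is Rockafellar's proximal method of multipliers [12], which Pougkakiotis and Gondzio [11] combined with interior-point steps for semidefinite programming. Saunders [13] advocated regularization to stabilize Cholesky-based methods. The self-concordance of the smoothed augmented Lagrangian was used by Zhang, Diao, Liu, and Dai [18]. Our lower bound reduces to a matrix-vector query problem of the kind studied by Nemirovsky [8] and by Braverman, Hazan, Simchowitz, and Woodworth [2]. As in [2], we exploit the rotation invariance of a random matrix.

Section 2 fixes the error measure and the arithmetic. Section 3 gives the algorithm, Section 4 the general lower bound, and Section 5 the fixed examples. An appendix states the standard results that we use.

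We write $\|\cdot\|$ for the Euclidean or Frobenius norm of a variable and for the operator norm of a linear map, and $\|v\|_M:=(v^TMv)^{1/2}$. The positive and negative parts of a symmetric matrix $Z$ are $Z_+$ and $Z_-$, so that $Z=Z_+-Z_-$. The vector of ones is $e$, and the unit coordinate vectors are $e_j$.

## 2. Backward error, error bounds, and arithmetic

Put $z=(X,y)$ and

$$F(z,S):=(\mathcal A^Ty+S-C,\ b-\mathcal AX).$$

Any two triples satisfy

$$\langle z-z',\,F(z,S)-F(z',S')\rangle=(X-X')\bullet(S-S').\tag{1}$$

A triple is *complementary* if $X,S\succeq0$ and $X\bullet S=0$. It is a *solution* if also $F=0$. Let $\mathcal Z$ be the set of $z$ that occur in solutions.

We call the problem *normalized* if $\|\mathcal A\|\le1$, $\|C\|\le1$, and there is a solution $(z^*,S^*)$ with $\|z^*\|\le1$. Scaling achieves this whenever a bound on the norm of some solution is known.

We measure the *backward error* by

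$$\beta(z,S):=\|F(z,S)\|+\|X-(X-S)_+\|.$$

For a complementary triple the second term vanishes, and the triple exactly solves a problem in which $(b,C)$ has been changed by $\beta$. For an arbitrary triple of a normalized problem, replacing $(X,S)$ by $((X-S)_+,(X-S)_-)$ gives a complementary triple and at most doubles $\beta$.

Let $\mathcal P(\gamma,\Gamma)$ be the class of normalized problems for which

$$\operatorname{dist}(z,\mathcal Z)\le\Gamma\,\beta(z,S)^\gamma\quad\text{for all complementary triples with }\|z\|\le3.\tag{2}$$

Every normalized problem belongs to $\mathcal P(0,4)$.

The optimal $X$ and the optimal $S$ are the positive semidefinite points of the affine spaces

$$\{X:\mathcal AX=b,\ X\bullet S^*=0\},\qquad\{S\in C+\operatorname{range}\mathcal A^T:\ X^*\bullet S=0\}.\tag{3}$$

By the *singularity degree* of the problem we mean the larger of the singularity degrees of these two spaces (see the appendix).

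**PROPOSITION 2.1.** *A normalized problem of singularity degree at most $d$ lies in $\mathcal P(2^{-d},\Gamma)$ for some $\Gamma$. If it has a strictly complementary solution, we may take $d=1$.*

*Proof.* In (2) we may assume $\beta\le1$, so that $S$ is bounded. By (1), $X\bullet S^*+X^*\bullet S\le4\beta$. Thus $X$ and $S$ are within $O(\beta)$ of the spaces (3), with constants depending on the problem. By (A2) they are within $O(\beta^{2^{-d}})$ of optimal matrices $X'$ and $S'$. The solution of $\mathcal A^Ty'=C-S'$ nearest to $y$ is within $O(\beta+\|S-S'\|)$ of $y$, and (2) follows.

In a strictly complementary pair, each matrix exposes the smallest face containing the optimal set of the other problem. One facial reduction step therefore suffices. □

We use the standard model of floating-point arithmetic, without overflow or underflow [5]. Let $\eta\ge u$ be $u$ times a fixed polynomial in $m$ and $n$, large enough for the following usual bounds to hold.

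- Sums and products of matrices, and applications of $\mathcal A$ and $\mathcal A^T$, have error at most $\eta$ times the corresponding sum or product of norms. This includes the rounding of the data.
- The symmetric eigensolver, applied blockwise to $Z$, returns the exact eigenvalues of a symmetric $Z+E$ with $\|E\|\le\eta\|Z\|$. It also returns a matrix within $\eta$ of an orthogonal matrix of eigenvectors of $Z+E$.
- Let $\Omega$ multiply the entries of a matrix, in that eigenbasis, by numbers in $[0,1]$ known to relative accuracy $O(u)$. Then $\mathcal A\Omega\mathcal A^T$ and $\Omega^{1/2}\mathcal A^T$ are formed with error $O(\eta)$ when $\|\mathcal A\|\le1$.
- Householder QR factorization and triangular solves have relative backward error at most $\eta$. So does Cholesky factorization, which runs to completion if the condition number is at most $1/\eta$.

## 3. A regularized Nesterov–Todd method

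In this section the problem is normalized and $K$ is a sufficiently large absolute constant. The constants in error estimates written with $O(\cdot)$ are absolute and do not depend on $K$. We put

$$\zeta:=K^2\sqrt n\,\eta$$

and assume that $\zeta\le2^{-8}$.

### 3.1. The proximal point

Given $\bar z=(\bar X,\bar y)$ and $0<\rho\le1$, let

$$Z(y):=\rho\bar X-C+\mathcal A^Ty .$$

Let $\hat y$ minimize the strongly convex function $\frac12\|Z(y)_+\|^2-\rho b^Ty+\frac12\rho^2\|y-\bar y\|^2$. Put $\hat X=Z(\hat y)_+/\rho$ and $\hat S=Z(\hat y)_-$. This triple, the *proximal point*, is complementary and satisfies

$$F(\hat z,\hat S)=\rho(\hat z-\bar z).\tag{4}$$

Let $(z',S')$ be another complementary triple, and put $a=\hat z-z'$ and $c=\bar z-z'+F(z',S')/\rho$. By (1) we have $\langle a,a-c\rangle\le0$, so both $\|a\|$ and $\|a-c\|$ are at most $\|c\|$. Taking $z'\in\mathcal Z$ gives

$$\|\hat z-z^*\|\le\|\bar z-z^*\|,\qquad\beta(\hat z,\hat S)\le\rho\operatorname{dist}(\bar z,\mathcal Z).\tag{5}$$

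For a general complementary triple, the bound on $\|a\|$ gives

$$\beta(\hat z,\hat S)\le\beta(z',S')+2\rho\|\bar z-z'\|.\tag{6}$$

By (5), a small $\rho$ gives a small backward error. The choice of factorization determines how small $\rho$ can be.

### 3.2. Computation of the proximal point

For $\nu>0$, define $P,S\succ0$ as functions of $y$ by

$$P-S=Z(y),\qquad PS=\nu^2I .$$

They have the same eigenvectors as $Z(y)$. If $t_i$ is an eigenvalue of $Z(y)$, the larger of the corresponding eigenvalues $p_i,s_i$ is $(|t_i|+(t_i^2+4\nu^2)^{1/2})/2$. The smaller is computed from $p_is_i=\nu^2$, so there is no cancellation.

The derivative of $P$ with respect to $Z$ is the operator $\Omega$ that, in this eigenbasis, multiplies entry $(i,j)$ by

$$\Omega_{ij}=\frac{p_ip_j}{p_ip_j+\nu^2}\in(0,1).$$

For $\lambda\ge\rho$ we apply Newton's method to $g(y)=0$, where

$$g(y):=\mathcal AP-\rho b+\lambda^2(y-\bar y),\qquad M:=g'(y)=\mathcal A\Omega\mathcal A^T+\lambda^2I .$$

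When $\lambda=\rho$, the NT scaling matrix $W$ of $X=P/\rho$ and $S$ satisfies

$$M/\rho=\mathcal A\,(W^{-1}\otimes_sW^{-1}+\rho I)^{-1}\mathcal A^T+\rho I .$$

Thus $M/\rho$ is the NT Schur complement of the regularized problem.

There are two ways to solve $M\Delta y=-g$. The *Cholesky version* forms $M$ and factors it. The *QR version* obtains the triangular factor from a QR factorization of $\binom{\Omega^{1/2}\mathcal A^T}{\lambda I}$. Both finish with two triangular solves.

**Procedure Prox$(\bar z,\rho)$.** Set $y=\bar y$, $\nu=1$, $\lambda=K\sqrt n$, and $\alpha=1-1/(K\sqrt n)$.

- While $\lambda>\rho$, replace $\lambda$ by $\max\{\rho,\alpha\lambda\}$ and take one Newton step.
- While $\nu>K\eta$, replace $\nu$ by $\max\{K\eta,\alpha\nu\}$ and take one Newton step.
- Return $X=Z(y)_+/\rho$, $y$, and $S=Z(y)_-$.

**LEMMA 3.1.** *Let $\|\bar z\|\le3$ and $\rho\le1$. Suppose that $\rho\ge\sqrt\zeta$ in the Cholesky version, or that $\rho\ge\zeta$ in the QR version. In floating-point arithmetic, Prox takes $O(\sqrt n\log(1/u))$ Newton steps and returns a triple with*

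$$\|z-\hat z\|+\|S-\hat S\|\le\zeta/\rho .$$

*Proof.* The step count follows from the parameter updates. Rounding those updates is harmless, since $u$ is much smaller than $1-\alpha$.

Let $f^*$ be the conjugate of $f(P)=\frac12\|P\|^2-\ln\det P$. By (A1), the function

$$\psi(y)=f^*(Z(y)/\nu)+\nu^{-2}\left(\tfrac12\lambda^2\|y-\bar y\|^2-\rho b^Ty\right)$$

is self-concordant. Its gradient is $g/\nu^2$ and its Hessian is $M/\nu^2$, so its Newton decrement is $\delta=\|g\|_{M^{-1}}/\nu$. We shall repeatedly use

$$\|\mathcal AD\|_{M^{-1}}\le\|\Omega^{-1/2}D\|,\qquad\lambda^2I\preceq M\preceq(1+\lambda^2)I.\tag{7}$$

Initially $\|Z(\bar y)\|\le7$, so $\|g\|\le8+\sqrt n$ and $\delta\le9/K$. We show by induction that $\delta\le1/4$ after each parameter update and $\delta\le1/8$ after each computed step.

*Size of the iterates.* Let $y^\circ$ minimize $\psi$, with associated matrices $P^\circ$ and $S^\circ$. From $g(y^\circ)=0$ and $b=\mathcal AX^*$ we get

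$$
\begin{aligned}
\lambda^2\|y^\circ-\bar y\|^2&=(\rho X^*-P^\circ)\bullet(P^\circ-S^\circ-Z(\bar y))\\
&\le(\rho X^*-P^\circ)\bullet(P^\circ-Z(\bar y))+n\nu^2 .
\end{aligned}
$$

In the first loop, where $\nu=1$, this gives $\|P^\circ\|+\lambda\|y^\circ-\bar y\|=O(\sqrt n)$.

In the second loop, $z^\circ=(P^\circ/\rho,y^\circ)$ satisfies $F(z^\circ,S^\circ)=\rho(z^\circ-\bar z)$. By (1) and (4), $\rho\|z^\circ-\hat z\|^2\le n\nu^2/\rho$. Hence

$$\|z^\circ-\hat z\|\le\sqrt n\,\nu/\rho,\tag{8}$$

and $\|\hat z\|\le5$ by (5).

If $\delta\le1/4$, then $\|y-y^\circ\|_M\le\nu/3$ by (A1). Integrating $\Omega\mathcal A^T(y-y^\circ)$ along the segment, and using $\Omega^2\preceq\Omega$, we obtain

$$\|P-P^\circ\|+\lambda\|y-y^\circ\|=O(\nu).\tag{9}$$

So in both loops $\|P\|+\lambda\|y-\bar y\|=O(\rho+\sqrt n\,\nu)$ and $\|y\|=O(1+\sqrt n\,\nu/\rho)$. Since $\nu\ge K\eta$ and $\rho\ge\zeta$, we also have

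$$\eta\,(1+\sqrt n\,\nu/\rho)\le2\nu/K.\tag{10}$$

*Parameter updates.* An update of $\lambda$ changes $M$ by a relative amount $O(1/K)$. It changes $g$ by $O(\lambda\|y-\bar y\|/(K\sqrt n))=O(\nu/K)$ in the $M^{-1}$-norm.

For an update of $\nu$, note that $\nu\,\partial_\nu p_i=2p_is_i/(p_i+s_i)$. It follows that

$$|\nu\,\partial_\nu\ln\Omega_{ij}|\le2,\qquad\frac{(\nu\,\partial_\nu p_i)^2}{\Omega_{ii}}=\frac{4\nu^2s_i}{p_i+s_i}\le4\nu^2 .$$

By (7), $\|\nu\,\partial_\nu g\|_{M^{-1}}\le2\sqrt n\,\nu$. Either update therefore increases $\delta$ by $O(1/K)$, and leaves it at most $1/4$.

*Errors in the gradient.* The computed eigenvalues belong to $Z(y)+E$, where $\|E\|=O(\nu/K)$ by (10). Since $\Omega\preceq I$, the local norm of $E/\nu$ for $f^*$ is $O(1/K)$. Thus $E$ changes $\Omega$ by a relative amount $O(1/K)$. It changes $P$ by a matrix $D$ with $\|\Omega^{-1/2}D\|=O(\nu/K)$.

The remaining errors in $g$ have Euclidean norm $O(\eta(\|P\|+\rho+\lambda^2\|y-\bar y\|))$. By (7), (10), and the size bounds, the total error in $g$ is $O(\nu/K)$ in the $M^{-1}$-norm.

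*Errors in the solve.* In the Cholesky version, forming $M$ and solving with it perturb $M$ by $O(\eta(1+\lambda^2))$. Relative to $M\succeq\lambda^2I$, this is $O(\eta/\rho^2)$.

In the QR version, the matrix being factored and its triangular factor are perturbed by $O(\eta(1+\lambda))$. Their smallest singular value is at least $\lambda$, so the relative perturbation is $O(\eta/\rho)$.

In either case the factorization succeeds, and the computed step solves a system with matrix $M+E'$, where $\|M^{-1/2}E'M^{-1/2}\|=O(1/K)$. This is the only place where the two versions differ.

Rounding the new $y$ adds an error of $M$-norm $O(\eta(1+\lambda)\|y\|)$. If $\lambda\le1$, this is $O(\nu/K)$ by (10). If $\lambda>1$, then $\nu=1$ and $\lambda\|y\|=O(K\sqrt n)$, with the same conclusion.

The computed point is thus within $O(1/K)$ of the exact Newton point in the local norm of $\psi$. By (A1), its decrement is at most $1/9+O(1/K)\le1/8$. This completes the induction.

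*The output.* At termination $\nu=K\eta$, and $\|P-Z(y)_+\|\le\sqrt n\,\nu$. The maps $Z\mapsto Z_\pm$ are nonexpansive. By (8)–(10), the output error is $O(\sqrt n\,\nu/\rho)=O(\zeta/(K\rho))$, which is at most $\zeta/\rho$. □

### 3.3. The algorithm and its accuracy

For small $\rho$, the error $\zeta/\rho$ in Lemma 3.1 is much larger than the accuracy we want. We remove it by raising $\rho$ gradually to $1$.

**Algorithm NT-Prox.** In the Cholesky version, let $\rho_*$ be the power of two in $[\sqrt\zeta,2\sqrt\zeta)$, and let $J=1+\lceil\log_2\log_2(1/\zeta)\rceil$. In the QR version, let $\rho_*$ be the power of two in $[2\zeta,4\zeta)$, and let $J=1$. Set $z_0=0$. For $j=1,2,\dots$:

- Set $\rho_j=\rho_*$ if $j\le J$, and $\rho_j=2\rho_{j-1}$ otherwise.
- Compute $(z_j,S_j)=\mathrm{Prox}(z_{j-1},\rho_j)$.
- If $\rho_j=1$, return $(z_j,S_j)$.

**THEOREM 3.2.** *Suppose that the problem is normalized and that $\zeta\le2^{-8}$. Algorithm NT-Prox stops after $O(\sqrt n\log^2(1/u))$ Newton steps.*

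*(a) If the problem lies in $\mathcal P(\gamma,\Gamma)$ with $0\le\gamma\le1/2$, the Cholesky version returns a triple with*

$$\beta=O\left((\Gamma^2\zeta)^{\theta(\gamma)}+\zeta\log(1/\zeta)\right).$$

*In particular, $\beta=O(\sqrt\zeta)$ for every normalized problem.*

*(b) The QR version returns a triple with $\beta=O(\zeta\log(1/\zeta))$.*

*Proof.* Let $(\hat z_j,\hat S_j)$ be the exact proximal point of call $j$, and let $\beta_j$ be its backward error. By (5), Lemma 3.1, and induction, both $z_j$ and $\hat z_j$ are within

$$1+\sum_i\zeta/\rho_i\le1+(J+1)\zeta/\rho_*\le2$$

of $z^*$. So the lemma applies to every call, and in case (a) the bound (2) applies to every $\hat z_j$.

By (5), $\beta_1\le\rho_*$. By (6), $\beta_{j+1}\le\beta_j+4\zeta$. The last call has $\rho=1$, so its output is within $\zeta$ of the exact proximal point. Since $\beta$ is Lipschitz with an absolute constant, the output satisfies

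$$\beta\le\beta_J+O(\zeta\log(1/\zeta)).$$

This proves (b).

For (a), inequalities (2) and (5) give

$$\beta_{j+1}\le\rho_*\Gamma\beta_j^\gamma+\zeta\qquad(j<J).$$

Put $\beta_*=\max\{2\zeta,(2\rho_*\Gamma)^{1/(1-\gamma)}\}$. If $\beta_j\le t\beta_*$ with $t\ge1$, then

$$\beta_{j+1}\le\tfrac12(t^\gamma+1)\beta_*\le\sqrt t\,\beta_* .$$

We may start with $t=1/\zeta$, so $\beta_J\le2\beta_*$. □

**COROLLARY 3.3.** *Fix a normalized problem of singularity degree at most $d$, and let $u\to0$. If $d\ge2$, the Cholesky version attains $\beta=O(u^{2^{d-1}/(2^d-1)})$. If $d\le1$, and in particular under strict complementarity, it attains $\beta=O(u\log(1/u))$. The constants depend on the problem.*

*Proof.* Combine Proposition 2.1 with Theorem 3.2(a). □

## 4. A lower bound for Schur complement methods

### 4.1. The class of methods

Let $A_i^l$ be the $l$th diagonal block of $A_i$. The data are real numbers. A *Schur complement method* is given $b$, $C$, $u$, and the block structure. It learns about $\mathcal A$ through queries of three kinds.

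- It supplies $X$ and receives $\mathcal AX$ exactly.
- It supplies $y$ and receives $\mathcal A^Ty$ exactly.
- It supplies a linear operator $\Theta_l$ on each block and receives the matrix with entries

$$\widetilde M_{ij}=\sum_l(1+\varepsilon_{ijl})\;A_i^l\bullet\Theta_l(A_j^l).\tag{11}$$

The errors $\varepsilon_{ijl}$ are independent and uniform on $[-u,u]$, and are drawn afresh for each query. Between queries the method may use randomization and unlimited exact computation.

The model includes the Schur complements of all three directions compared in [16], at iterates having the block structure of the problem. It also includes predictor-corrector steps, iterative refinement, preconditioned Krylov iterations, and the Cholesky version of NT-Prox. It excludes methods that factor $\mathcal B^T$ or an augmented system. Random errors are one option for an adversary, so the lower bound also holds for worst-case errors.

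### 4.2. A hidden vector

Let $k\ge4$ be even. An orthogonal matrix of order $k$ and determinant $-1$ has the eigenvalue $1$. The corresponding eigenvector is hard to find.

**LEMMA 4.1.** *Let $T$ be uniformly distributed among the orthogonal matrices of order $k$ and determinant $-1$. Suppose that a randomized algorithm makes at most $k-2$ products with $T$ or $T^T$ and returns a vector $\xi$. Then, for every $s>0$,*

$$\Pr\{\xi\ne0,\ \|(I-T)\xi\|\le s\|\xi\|\}\le ks/2 .$$

*Proof.* Let the algorithm also compute $T\xi$, so that the event is determined by at most $k-1$ queries and their answers.

At any stage, the answers specify $T$ on a subspace $\mathcal V$, with image $\mathcal V'$. We may assume that each new query to $T$ is a unit vector orthogonal to $\mathcal V$. Multiplying $T$ on the left by a rotation that fixes $\mathcal V'$ pointwise preserves both its distribution and the earlier answers. Before each query $\dim\mathcal V'\le k-2$, so these rotations act transitively on the unit sphere of $\mathcal V'^\perp$. The answer is therefore uniform on that sphere. Queries to $T^T$ are treated in the same way.

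This description does not involve the sign of $\det T$. The event thus has the same probability when $T$ is uniform with determinant $+1$. In that case it implies that $T$ has an eigenvalue within $s$ of $1$, which has probability at most $ks/2$ by (A3). □

Return to determinant $-1$, and let $v$ be a unit vector with $Tv=v$. Call $T$ *good* if $|v_1|\ge1/(20\sqrt k)$ and all other eigenvalues are at distance at least $1/(10k)$ from $1$. Up to sign, $v$ is uniform on the sphere, so $\Pr\{|v_1|\le t\}\le t\sqrt k$. Together with (A3), this shows that $T$ is good with probability at least $9/10$.

In the rest of this section, $a\lesssim a'$ means that $a\le k^ca'$ for an absolute constant $c$. Put

$$G:=\tfrac13(I-T+e_1e_1^T),$$

so that $\|G\|\le1$.

If $T$ is good, then $\|G^{-1}\|\lesssim1$. Indeed, $3G\xi=r$ implies $v_1\xi_1=v^Tr$. This bounds $\xi_1$, then $(I-T)\xi$, and then the component of $\xi$ orthogonal to $v$. The bound on $\xi_1$ finally bounds the component along $v$.

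### 4.3. The hard problems

Let $c_0$ be a sufficiently large absolute constant, and put

$$\sigma:=\sqrt u\,k^{-c_0},\qquad R:=\sigma^{\gamma/(1-\gamma)}\le1 .$$

The variables are $x=(x^+,x^-)\ge0$ and $q=(q^+,q^-)\ge0$ in $\mathbb R^{2k}$, together with two $2\times2$ blocks $U,V\succeq0$. The problem is

$$
\begin{array}{ll}
\min& U_{22}+V_{22}+R\,e^Tq\\[2pt]
\text{s.t.}& e^Tx-2U_{12}=R,\qquad U_{11}=1,\\[2pt]
& e^Tq-2V_{12}=0,\qquad\ V_{11}=1,\\[2pt]
& \sigma G(x^+-x^-)+q^+-q^-=\dfrac{\sigma R}{120k}\,e_1 .
\end{array}\tag{12}
$$

It has $m=k+4$ and $n=4k+4$, and its $b$ and $C$ do not depend on $T$. With multipliers $y_1,\dots,y_4$ and $w\in\mathbb R^k$, in the order shown, the dual slacks are

$$s_x^\pm=-y_1e\mp\sigma G^Tw,\qquad s_q^\pm=(R-y_3)e\mp w,$$

$$S_U=\begin{pmatrix}-y_2&y_1\\y_1&1\end{pmatrix},\qquad S_V=\begin{pmatrix}-y_4&y_3\\y_3&1\end{pmatrix}.$$

Suppose that $T$ is good, and let $\xi^*=Rv/(40kv_1)$. Then $G\xi^*=Re_1/(120k)$ and $\|\xi^*\|_1\le R/2$. Let $\mathcal Z'$ be the set of points with zero multipliers and

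$$q=0,\quad U=V=\operatorname{Diag}(1,0),\quad x\ge0,\quad x^+-x^-=\xi^*,\quad e^Tx=R .$$

These points are solutions, with $S=C$ and optimal value zero.

**LEMMA 4.2.** *There is an absolute constant $c_1$ with the following property. If $T$ is good, every complementary triple for (12) with $\beta\le k^{-c_1}$ satisfies*

$$\operatorname{dist}(z,\mathcal Z')\lesssim\min\{R+\beta,\ \beta/\sigma\}.$$

*Proof.* We first bound the triple. Take $x=e$, $q^-=e$, and $\det U=\det V=1$, with the other entries determined by the constraints. Take also $y_1=y_3=-1$, $y_2=y_4=-2$, and $w=0$. This gives a feasible triple $(z^\circ,S^\circ)$ in which $X^\circ$, $S^\circ$, and their inverses are positive definite with norm $\lesssim1$. By (1),

$$X\bullet S^\circ+X^\circ\bullet S\le X^\circ\bullet S^\circ+\beta\|z-z^\circ\| .$$

The Gram matrix of the constraints is

$$\operatorname{Diag}(2k+2,\ 1,\ 2k+2,\ 1,\ 2I+2\sigma^2GG^T),\tag{13}$$

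so the multipliers have norm $\lesssim1+\|S\|$. For large $c_1$ it follows that $\|z\|+\|S\|\lesssim1$.

Write $a\approx a'$ when $|a-a'|\lesssim\beta$. The constraints and the slack formulas hold in this sense. The entries of the equation $US_U=0$ give $U_{12}\approx-y_1$ and $U_{22}\approx-y_2\approx y_1^2$, and similarly for $V$. Hence

$$-2y_1\approx e^Tx-R,\qquad-2y_3\approx e^Tq.\tag{14}$$

Moreover, $U,V,y_2,y_4$ differ from their values on $\mathcal Z'$ by $\lesssim|y_1|+|y_3|+\beta$.

*The first bound.* From $s_x\ge0$ we get $y_1\lesssim\beta$. If $x\neq0$, some entry of $s_x$ vanishes. If $x=0$, then $2y_1\approx R\ge0$. In both cases $|y_1|\lesssim\sigma\|w\|+\beta$. Using (14) and $s_q\ge0$, we find

$$e^Tx\lesssim R+\sigma\|w\|+\beta,\qquad\|w\|\lesssim R+e^Tq+\beta .$$

If $q_i^+q_i^->0$ for some $i$, then $R-y_3\approx0$, and so $e^Tq\lesssim\beta$. Otherwise $e^Tq=\|q^+-q^-\|_1$, and the last constraint applies. In both cases

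$$e^Tq\lesssim\sigma(e^Tx+R)+\beta .$$

The constants so far do not depend on $c_0$. For large $c_0$, these three inequalities give $e^Tx+e^Tq+\|w\|\lesssim R+\beta$. Thus

$$\|z-z'\|\lesssim R+\beta\qquad\text{for every }z'\in\mathcal Z'.\tag{15}$$

*The second bound.* If $\beta\ge R$, it follows from (15). Let $\beta<R$, and choose $z'\in\mathcal Z'$ with every entry of $x'$ at least $R/(4k)$. By (1) and (15),

$$R\,e^Tq+\frac R{4k}\,e^Ts_x\le X\bullet C+X'\bullet S\le\beta\|z-z'\|\lesssim\beta R .$$

So $\|q\|$ and $\|s_x\|$ are $\lesssim\beta$, and hence so are $|y_1|$, $|y_3|$, and $|e^Tx-R|$. Put $\xi=x^+-x^-$. The formula for $s_x$, the last constraint, and $\|G^{-1}\|\lesssim1$ now give

$$\|w\|+\|\xi-\xi^*\|\lesssim\beta/\sigma .$$

Finally, write $x^\pm=\xi_\pm+h$ with $h\ge0$. Replace $\xi$ by $\xi^*$, and replace $h$ by a nearest $h'\ge0$, in the 1-norm, with $2e^Th'=R-\|\xi^*\|_1$. The result is the $x$-part of a point of $\mathcal Z'$. Its distance from $x$ is $\lesssim\|\xi-\xi^*\|+|e^Tx-R|$. □

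We now normalize (12). Divide its first and third constraints by $\sqrt{2k+2}$, and its last $k$ constraints by $\sqrt2$. Multiply the system by $Q/2$, where $Q$ is a fixed orthogonal matrix with first column $e/\sqrt m$. Then divide $b$ and $C$ by $2k$.

By (13), the result satisfies $I\preceq4\mathcal A\mathcal A^T\preceq(1+u)I$, and it is normalized when $T$ is good. These operations do not depend on $T$. They change distances and the backward errors of complementary triples only by factors polynomial in $k$.

### 4.4. The lower bound

**THEOREM 4.3.** *There is an absolute constant $c$ such that the following holds. Let $m\ge8$ be even, $0<u<1$, and $0\le\gamma\le1/2$. There is a probability distribution on problems in $\mathcal P(\gamma,m^c)$, with $m$ constraints, $n=4m-12$, and $\operatorname{cond}(\mathcal A\mathcal A^T)\le1+u$, on which every Schur complement method making at most $m-6$ queries returns a triple with*

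$$\beta\ge m^{-c}\,u^{\theta(\gamma)}$$

*with probability at least $2/3$.*

*When $\gamma=0$, the same bound holds for $\max\{\|\mathcal AX-b\|,\ C\bullet X-C\bullet X^*\}$ if the method is required only to return some $X\succeq0$.*

*Proof.* Take the normalized form of (12) with $k=m-4$, and condition $T$ on being good.

We first check (2). Note that $\sigma R=\sigma^{1/(1-\gamma)}$. If $\beta\le\sigma R$, then $\beta/\sigma\le\beta^\gamma$. If $\sigma R\le\beta\le1$, then $R+\beta\le2\beta^\gamma$. Lemma 4.2 therefore gives (2), with $\Gamma\lesssim1$, when $\beta$ is below an inverse polynomial in $k$. For larger $\beta$ it follows from $\operatorname{dist}(z,\mathcal Z)\le4$.

Next we simulate each query by one product with $T$ or $T^T$. This is immediate for queries of the first two kinds. In (11), the blocks belonging to $q$, $U$, and $V$ do not involve $T$, so their contributions can be generated directly.

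Consider the scalar block $l$ belonging to $x_r^\pm$. Its column of $\mathcal A$ is $a(e+f_l)$, where

$$a=\frac1{2\sqrt{m(2k+2)}},\qquad f_l=\pm\sigma\sqrt{m(k+1)}\;Q\binom{0}{Ge_r},\qquad\|f_l\|\le m\sigma .$$

The operator $\Theta_l$ is a scalar $\omega_l$. The block contributes

$$a^2\omega_l\,(1+f_{li}+f_{lj}+\chi_{ijl})$$

to $\widetilde M_{ij}$, where

$$\chi_{ijl}:=f_{li}f_{lj}+(1+f_{li})(1+f_{lj})\,\varepsilon_{ijl}.$$

Apart from the variables $\chi_{ijl}$, the sum of these contributions depends on $T$ only through the vector $\sum_l\omega_lf_l$. One product with $T$ supplies that vector.

Given $T$, the $\chi_{ijl}$ are independent, and their distributions do not depend on the queries. Each is uniform on an interval whose endpoints differ from $\pm u$ by at most $m^2\sigma^2+3m\sigma u$. Its total variation distance from the uniform distribution on $[-u,u]$ is therefore $O(m^2\sigma^2/u+m\sigma)$.

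There are $O(k^4)$ such variables in the whole run. The simulator replaces them by independent uniform variables on $[-u,u]$. If $c_0$ is large, then for every $T$ the true and simulated runs can be coupled to agree with probability at least $19/20$.

Suppose now that, with probability greater than $1/3$, the method returns a triple with $\beta<m^{-c}u^{\theta(\gamma)}$. Make the triple complementary as in Section 2, undo the normalization, and put $\xi=x^+-x^-$. By Lemma 4.2, $\|\xi-\xi^*\|\lesssim\beta/\sigma$. Since $\|\xi^*\|\ge R/(40k)$ and $\sigma R\ge k^{-2c_0}u^{\theta(\gamma)}$, a large $c$ ensures that

$$\|\xi-\xi^*\|\le\|\xi^*\|/(9k).$$

Then $\xi\ne0$ and $\|(I-T)\xi\|\le\|\xi\|/(4k)$.

Without conditioning on $T$, the simulator finds such a $\xi$ with probability at least $\frac9{10}\cdot\frac13-\frac1{20}=\frac14$. It uses at most $k-2$ products, so Lemma 4.1 bounds this probability by $1/8$. This is a contradiction.

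For the last assertion, $R=1$. If $X\succeq0$ has infeasibility and objective error at most $\epsilon$ in (12), then $e^Tq\le\epsilon$. The last constraint gives $\|\xi-\xi^*\|\lesssim\epsilon/\sigma$, and the same argument applies. □

**Remarks.**

- The Cholesky version of NT-Prox makes $O(\sqrt n\log^2(1/u))$ queries. With $n=4m-12$, this is at most $m-6$ once $m$ exceeds a constant times $\log^4(1/u)$. Let $u\to0$ with such an $m$, and with $m=u^{-o(1)}$. Theorems 3.2 and 4.3 then show that the best worst-case backward error on $\mathcal P(\gamma,m^c)$, among Schur complement methods making at most $m-6$ queries, is $u^{\theta(\gamma)+o(1)}$. The QR version attains $u^{1-o(1)}$ on the same problems.
- The constraints are already orthonormal to working accuracy, up to a common factor. The loss is therefore not caused by an ill-conditioned $\mathcal A$.
- The hard problems are strictly feasible and strictly complementary. This does not conflict with Corollary 3.3, because they vary with $u$. It shows that the constant in that corollary must depend on the problem.

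## 5. Stagnation on a fixed problem

We now turn to unregularized NT methods, and to problems that do not depend on $u$. Fix $\ell\ge1$, and put $N=2^\ell$ and $\gamma=1/N$. Consider the dual problem

$$\max\ -t_\ell\quad\text{s.t.}\quad t_0\ge0,\qquad\begin{pmatrix}1&t_{j-1}\\t_{j-1}&t_j\end{pmatrix}\succeq0\quad(j=1,\dots,\ell).\tag{16}$$

This is a variant of the chain example in [14], with $n=2\ell+1$. We use coordinates $y$ defined by $t_j=-y_j$ for $j<\ell$ and $t_\ell=-e^Ty$, so that $b=e$.

The primal problem has a scalar $x_0$ and blocks $X^1,\dots,X^\ell$. It minimizes $\sum_jX^j_{11}$ subject to

$$x_0+2X^1_{12}=0,\qquad X^j_{22}+2X^{j+1}_{12}=0\quad(j<\ell),\qquad X^\ell_{22}=1 .$$

Both problems are strictly feasible, and their optimal value is zero.

After normalization, (16) lies in $\mathcal P(\gamma,\Gamma)$ for some $\Gamma$. Indeed, for a bounded complementary triple with $\beta\le1$, identity (1) shows that $t_\ell$ and every $X^j_{11}$ are $O(\beta)$. The primal error is then $O(\sqrt\beta)$. Descending the chain gives $|t_j|=O(\beta^{2^{j-\ell}})$.

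At a strictly feasible iterate, put $\mu=X\bullet S/n$, define $\mathcal Bh=\mathcal A(W^{1/2}hW^{1/2})$, and let $M=\mathcal B\mathcal B^T$. We consider sequences of strictly feasible block-diagonal iterates that satisfy

$$\lambda_{\min}(XS)\ge\kappa\mu,\qquad S^{\rm new}\succeq(1-\tau)S,\tag{17}$$

$$y^{\rm new}=y+(M+E)^{-1}\mathcal Bh,\qquad\|h\|\le\Lambda\sqrt\mu,\tag{18}$$

for fixed $\kappa,\tau\in(0,1)$ and $\Lambda>0$. The right-hand side $h$ and the primal update are otherwise arbitrary. The symmetric matrix $E$ is the error in the Schur complement.

**THEOREM 5.1.** *Apply such a method to (16), with $u\le1$. Suppose that $E\succeq u\operatorname{Diag}(M)$ at every iteration, as happens if each diagonal entry of $M$ is increased by the relative amount $u$ and nothing else is changed. Then after $k\ge1$ iterations*

$$X\bullet S\ge c\,(u/k^2)^{\theta(\gamma)},$$

*where $c>0$ depends only on $\ell$, $\kappa$, $\tau$, $\Lambda$, and the starting point.*

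*Proof.* Let $D=W^{-1/2}XW^{-1/2}$. Then $\mathcal BD=b=e$ and $\|D\|^2=n\mu$. The Cauchy–Schwarz inequality gives $M_{ii}\ge1/(n\mu)$ for every $i$.

The step $\Delta y$ in (18) satisfies

$$\|\mathcal B^T\Delta y\|^2+\Delta y^TE\,\Delta y=h\bullet\mathcal B^T\Delta y.\tag{19}$$

Hence $\Delta y^TE\,\Delta y\le\|h\|^2/4$, and so

$$\|\Delta y\|\le\frac{\Lambda\sqrt n\,\mu}{2\sqrt u}.\tag{20}$$

We next compare $t_0$ with $\mu$. We have $X\bullet S=C\bullet X+t_\ell$, and both terms are nonnegative. Thus $t_0^N\le t_\ell\le n\mu$.

In the other direction, the point $t_j'=\mu^{2^{j-\ell}}$ is dual feasible. Its slack $S'$ satisfies

$$x_0\mu^\gamma\le X\bullet S'=C\bullet X+\mu\le(n+1)\mu .$$

Since $x_0t_0\ge\kappa\mu$, we obtain $t_0\ge\kappa\mu^\gamma/(n+1)$.

By (20), one step therefore decreases $t_0$ by at most a constant times $t_0^N/\sqrt u$. By (17), $t_0^{\rm new}\ge(1-\tau)t_0$. The mean value theorem now shows that one step increases $t_0^{1-N}$ by $O(1/\sqrt u)$. After $k$ steps we have $t_0^{1-N}=O(k/\sqrt u)$, and therefore

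$$X\bullet S\ge t_0^N\ge c\,(\sqrt u/k)^{N/(N-1)}=c\,(u/k^2)^{\theta(\gamma)}.\qquad\square$$

**Remarks.**

- The Mehrotra-type NT steps of [16], with centering parameter at most one, have the form (18) as long as the iterates remain feasible and satisfy the first condition in (17). The affine and centering terms of $h$ are $O(\sqrt\mu)$. By (19), so are the scaled predictor directions, and hence so is the second-order term. The step-length rule of [16] gives the second condition in (17).
- For $\ell=2$ the problem has order five. A number of iterations polynomial in $\log(1/u)$ then leaves a gap of at least $u^{2/3+o(1)}$. The exponent tends to $1/2$ as $\ell$ grows.

## Appendix

We state the three standard results used above.

**(A1) Self-concordance** [9, Chapter 2]. The function $-\ln\det$ is standard self-concordant. This property is preserved by adding a convex quadratic and by affine substitution. For closed functions with positive definite Hessian, it is also preserved by conjugation. Let such a function have Newton decrement $\delta<1$ at $y$.

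- Moving from $y$ by local distance $r<1$ changes the Hessian by a factor between $(1-r)^2$ and $(1-r)^{-2}$. This statement does not require $\delta<1$.
- The minimizer is within local distance $\delta/(1-\delta)$ of $y$.
- After a full Newton step, the decrement is at most $(\delta/(1-\delta))^2$.

**(A2) Sturm's error bound** [14]. Let $\mathcal L$ be an affine space that meets the positive semidefinite cone in a nonempty set $\mathcal F$. Its singularity degree $d$ is the least number of facial reduction steps needed to reach the smallest face containing $\mathcal F$. On every bounded set of matrices $X\succeq0$,

$$\operatorname{dist}(X,\mathcal F)=O\big(\operatorname{dist}(X,\mathcal L)^{2^{-d}}\big).$$

**(A3) Random orthogonal matrices** [7, Chapter 3]. Let $k$ be even, and let $T$ be uniformly distributed among the orthogonal matrices of order $k$ with a given determinant. When the determinant is $-1$, omit the forced eigenvalues $\pm1$. The eigenvalue angles in $[0,\pi]$ have intensity

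$$\frac1\pi\Big(1+2\sum_{j=1}^{k/2-1}\cos^2j\phi\Big)\qquad\text{or}\qquad\frac2\pi\sum_{j=1}^{k/2-1}\sin^2j\phi ,$$

for determinant $+1$ and $-1$ respectively. Both are at most $k/\pi$. Since $|1-e^{i\phi}|\ge2\phi/\pi$, the probability that one of these eigenvalues lies within $s$ of $1$ is at most $ks/2$.
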